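# A Short Proof of the Heterogeneous-Curvature Bound in Bandit LQR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Wang and Zhao (2024) proved that the regret of a bandit controller can adapt to the individual curvatures of the costs. We give a shorter proof of their main theorem, for the same algorithm and parameters, treating Lipschitz and smooth costs together. The original argument estimates the local-norm distance between consecutive iterates, using a lifted domain, a normal barrier and the Newton decrement. We show that no such estimate is needed. Each update raises the minimum of the learner's objective by a Bregman divergence, up to a gradient term. Half of this divergence pays for the gradient term, and the other half pays for the switching cost. We also prove directly the memory reduction, curvature bound and tuning inequality that the original argument imports. Our only external tools are three textbook facts on self-concordance and the one-point gradient identity.

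## 1. Introduction

Online control of linear systems, with the Linear Quadratic Regulator (LQR) as its basic example, is commonly studied through regret minimization (Agarwal et al., 2019a; Simchowitz et al., 2020). The learner faces the known system

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t,\qquad \mathbf x_1=0. \tag{1.1}$$

In round $t$ it sees $\mathbf y_t$, chooses $\mathbf u_t$ and pays $c_t(\mathbf y_t,\mathbf u_t)$. Under *bandit* feedback it observes this value but not the function $c_t$. The policy regret $\mathrm{Reg}_T$ is the learner's total cost minus that of the best policy in hindsight.

For convex costs, Gradu et al. (2020) and Cassel and Koren (2020) proved $\widetilde O(T^{3/4})$ regret, and the latter proved $\widetilde O(T^{2/3})$ under smoothness. With a uniform lower bound on the curvature, $\widetilde O(\sqrt T)$ is attainable (Cassel and Koren, 2020; Sun et al., 2023), even under adversarial disturbances (Suggala et al., 2024; Sun and Lu, 2024).

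Yan et al. (2024), henceforth YWZ, let each cost have its own curvature $\alpha_t\ge0$, revealed after round $t$. Their main result, Theorem 3, states that

$$\mathbb E[\mathrm{Reg}_T]\le\widetilde O\left(\inf_{\lambda_1^\star,\dots,\lambda_T^\star\ge0}\Big\{T^{p}+\lambda^\star_{1:T-1}+\sum_{t=1}^{T-1}(\alpha_{1:t}+\lambda^\star_{0:t})^{-p}\Big\}\right). \tag{1.2}$$

Here $p=1/3$ for Lipschitz costs and $p=1/2$ for costs that are also smooth. A subscript $i{:}j$ denotes a sum, and $\lambda_0^\star$ is the algorithm's initial regularization $\lambda_0$.

Their proof is the only one we know. Its core is a stability estimate, which already simplifies an argument of Luo et al. (2022). This suggests a question: *can (1.2) be proved without estimating the stability of the iterates at all?*

**Results.** We prove (1.2) in this way for Algorithm 2 of YWZ (Theorem 2). Their corollaries on convex, quadratic, corrupted and decaying curvature are substitutions into (1.2), so they follow too. Table 1 compares the two proofs.

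*Table 1: Ingredients of the two proofs. Numbers in the middle column refer to YWZ unless stated otherwise.*

| Step | YWZ | Here |
|---|---|---|
| Memory | Imported: Lemmas 6–7, and Theorem 9 of Cassel and Koren (2020) | Lemma 1 |
| Regret with switching cost | Normal barriers (Lemmas 3–4), Newton decrement (Proposition 1, Theorem 1), its verification (Lemma 1), a regret lemma (Lemma 12), switching estimates (Theorem 2) | Theorem 1 |
| Bandit feedback | A seven-term decomposition, in two cases (Lemmas 9–10) | Lemma 2 |
| Curvature from noise | Imported: Lemma 8 | Lemma 3 |
| Tuning | Imported: Lemmas 6 and 22 of Luo et al. (2022) | Lemma 4 |

**Techniques.** The algorithm is Follow-the-Regularized-Leader (FTRL) with a barrier whose weight increases over time. Each increase moves the minimizer, and the earlier proofs work to bound this motion. We follow the minimum *value* instead. Increasing the weight of a nonnegative barrier can only raise that value, so the troublesome term is discarded by its sign. The switching cost is then charged to the same potential.

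The devices involved have precedents. Telescoping the FTRL objective is standard (Orabona, 2019, Lemma 7.1), as is the use of self-concordance to bound its gradient term (Abernethy et al., 2008; Lattimore, 2024). Qiu et al. (2026) and Jacobsen et al. (2026) absorb movement costs into the stability term under gradient feedback. Our contribution is to observe that these devices make the stability theory behind (1.2) unnecessary, and to give a short, complete proof built on them.

**Organization.** Section 2 describes the problem and the algorithm. Section 3 proves the key inequality and the main theorem, and Section 4 concludes. Appendix A states the textbook facts, and Appendices B–D prove the four supporting lemmas.

## 2. Preliminaries

We fix the model in Section 2.1 and recall the algorithm in Section 2.2.

### 2.1. Problem Setup

**Assumption 1 (Stability).** The spectral radius of $A$ is less than $1$.

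**Assumption 2 (Disturbance).** Each $\boldsymbol\xi_t$ and $\mathbf e_t$ has norm at most $W$ and is the sum of a vector fixed in advance and a centered random vector. The random parts are mutually independent, with covariances at least $\mathrm{Var}_{\boldsymbol\xi}I$ and $\mathrm{Var}_{\mathbf e}I$ respectively. We fix a constant $\kappa$ with

$$0<\kappa\le 2\mathrm{Var}_{\mathbf e}+\mathrm{Var}_{\boldsymbol\xi}\frac{\lambda_{\min}(CC^\top)}{1+\|A\|^2}.$$

**Assumption 3 (Cost).** The costs are fixed in advance and nonnegative, with $c_t(0)=O(1)$. The function $c_t(\mathbf y,\mathbf u)-\alpha_t\|\mathbf u\|^2$ is convex, and for all pairs $\mathbf z=(\mathbf y,\mathbf u)$ and $\mathbf z'$,

$$|c_t(\mathbf z)-c_t(\mathbf z')|\le L_c\max\{1,\|\mathbf z\|,\|\mathbf z'\|\}\,\|\mathbf z-\mathbf z'\|.$$

In the *smooth case*, $\nabla c_t$ is also $\beta_c$-Lipschitz.

This covers the costs $\mathbf y^\top Q_t\mathbf y+\mathbf u^\top R_t\mathbf u$ with $Q_t,R_t\succeq\alpha_tI$ considered by YWZ, and general convex costs with $\alpha_t=0$. Comparing $c_t(0,\pm\mathbf u)$ with $c_t(0)$ for a unit vector $\mathbf u$ shows that $\alpha_t\le L_c$.

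**Notations.** Norms are Euclidean for vectors and operator norms for matrices, and $\|v\|_V^2=v^\top Vv$. The symbols $\lesssim$, $\asymp$ and $\widetilde O$ hide fixed problem parameters and powers of $\log T$, uniformly in the sequence $(\alpha_t)$. We put $(p,q)=(1/3,1)$ in the Lipschitz case and $(p,q)=(1/2,2)$ in the smooth case. If $\zeta$ is a centered random vector and $\|\mathbf z\|,\|\zeta\|\lesssim1$, Assumption 3 gives in both cases

$$\mathbb E\,c_t(\mathbf z+\zeta)\le c_t(\mathbf z)+\widetilde O(\mathbb E\|\zeta\|^q). \tag{2.1}$$

**Policies.** Let $\mathbf y^{\rm nat}_t=\mathbf e_t+\sum_{i=1}^{t-1}CA^{i-1}\boldsymbol\xi_{t-i}$ be the observation under zero control, with $\mathbf y_t^{\rm nat}=0$ for $t\le0$. The learner can compute it from $\mathbf y_t$ and its past actions. A disturbance-response policy $w=(M^{[0]},\dots,M^{[m-1]})$ plays

$$Y_tw\triangleq\sum_{i=0}^{m-1}M^{[i]}\mathbf y^{\rm nat}_{t-i}.$$

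The policy class is $\mathcal M=\{w:\sum_i\|M^{[i]}\|\le R\}\subset\mathbb R^d$, where $m=\Theta(\log T)$ and $d=md_{\mathbf y}d_{\mathbf u}$.

If the learner uses policies $w_1,w_2,\dots$, then $\mathbf z_t=(\mathbf y_t,\mathbf u_t)$ satisfies

$$\mathbf z_t=(\mathbf y_t^{\rm nat},0)+\sum_{i=0}^{t-1}P_{t,i}w_{t-i}, \tag{2.2}$$

where $P_{t,0}w=(0,Y_tw)$ and $P_{t,i}w=(CA^{i-1}BY_{t-i}w,0)$ for $i\ge1$. Since $\|A^i\|$ decays geometrically, we may choose the memory length $H=\Theta(\log T)$, with $H\ge m$, so that

$$\sum_{i\ge0}\|P_{t,i}\|\lesssim1,\qquad\sum_{i\ge H}\|P_{t,i}\|\lesssim1/T. \tag{2.3}$$

Let $\mathbf z_t(w)$ be (2.2) with every policy equal to $w$, and let $f_t(w)=c_t(\mathbf z_t(w))$. Then

$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t(\mathbf z_t)-\min_{w\in\mathcal M}\sum_{t=1}^Tf_t(w).$$

We keep the normalization that YWZ inherit from Luo et al. (2022): $\|w\|\le1$ on $\mathcal M$, and $c_t\le1$ along all trajectories generated by policies in $\mathcal M$. It amounts to rescaling actions and costs by constants.

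### 2.2. Review of Yan et al. (2024)

The controller runs the method of Luo et al. (2022) on the random schedule of Cassel and Koren (2020). That method combines adaptive regularization (Bartlett et al., 2007) with shrinking ellipsoidal exploration (Hazan and Levy, 2014). YWZ write it in $\mathbb R^{d+1}$. We write it in $\mathbb R^d$, and check in Appendix A that the algorithm is the same.

Let $\psi$ be a $\nu$-self-concordant barrier for $\mathcal M$, with $\nu=O(d)$ and $\min\psi=0$. Draw independent bits $b_t\sim\mathrm{Bern}(1/H)$ and put $H'=H+m$. The update rounds are

$$\mathcal S=\{t\in[H',T]:\ b_t=1,\ b_{t-1}=\dots=b_{t-H+1}=0\}.$$

Write $\chi_t$ for the indicator of $t\in\mathcal S$. For $H'\le t\le T$, its mean is $\pi=H^{-1}(1-1/H)^{H-1}\ge1/(eH)$. Set $\sigma_t=\lambda_t=0$ in rounds outside $\mathcal S$, and define

$$\mu_t=\sigma_{1:t-1}+\lambda_{0:t-1},\qquad F_t(w)=\frac{\lambda_0}2\|w\|^2+\frac{\psi(w)}{\eta_t}+\sum_{j\in\mathcal S,\,j<t}\ell_j(w).$$

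> **Algorithm 1** (Algorithm 2 of YWZ). Start from $\bar w_1=\arg\min\psi$ and a uniform unit vector $s_1$. In round $t$:
>
> 1. Put $V_t=\nabla^2\psi(\bar w_t)+\eta_t\mu_tI$ and $w_t=\bar w_t+V_t^{-1/2}s_t$. Play $Y_tw_t$, and observe $c_t(\mathbf z_t)$ and $\alpha_t$.
> 2. If $t\notin\mathcal S$, keep $\bar w_{t+1}=\bar w_t$ and $s_{t+1}=s_t$.
> 3. If $t\in\mathcal S$, put $\sigma_t=\kappa\alpha_t$, let $\lambda_t>0$ solve $\lambda_t=a(\sigma_{1:t}+\lambda_{0:t})^{-p}$, and define
> $$g_t=d\Big(c_t(\mathbf z_t)+\frac{\lambda_t}2\|w_t\|^2\Big)V_t^{1/2}s_t,\qquad \ell_t(w)=\langle g_t,w-\bar w_t\rangle+\frac{\sigma_t+\lambda_t}2\|w-\bar w_t\|^2.$$
> Set $\bar w_{t+1}=\arg\min F_{t+1}$ and draw a fresh uniform unit vector $s_{t+1}$.

The parameters are those of (3.5), (3.6) and Lemma 1 in YWZ. Of their constants $L_f$ and $\beta_f$ we use only that they are $\widetilde O(1)$.

| | $\eta_t$ | $a$ | $\lambda_0$ |
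|---|---|---|---|
| Lipschitz | $d^{-4/3}(L_f+1)^{2/3}(1/\mu_t+1/T)^{1/3}$ | $d^{2/3}(L_f+1)^{2/3}$ | $2^{13}d^4(L_f+1)^2(1+\sqrt\nu)^6$ |
| Smooth | $(2d)^{-1}((\beta_f+1)/\mu_t+1/T)^{1/2}$ | $d(\beta_f+1)^{1/2}$ | $128d^2(\beta_f+1)(1+\sqrt\nu)^4$ |

By Fact 1, $w_t\in\mathcal M$. We may assume $T\ge\max\{\lambda_0,H'\}$, since otherwise $\mathrm{Reg}_T\le T\lesssim1$. Substitution gives $\eta_{t+1}\le\eta_t\le1/(8d)$ and $\lambda_t\le a\lambda_0^{-p}\le1$ for $t\ge1$. Hence $1\le\mu_t\asymp\mu_{t+1}\lesssim T$. Since $q(1-p)/2=p$, it follows that

$$\eta_t\asymp\mu_t^{-p}\gtrsim T^{-p},\qquad \|V_t^{-1/2}\|^q\le(\eta_t\mu_t)^{-q/2}\lesssim\mu_t^{-p},\qquad\lambda_t\asymp\mu_t^{-p}\ \ (t\in\mathcal S). \tag{2.4}$$

From here on the two cases need no separate treatment.

**Remark 1.** We have made some conventions of YWZ explicit. Their conditional strong convexity statement, Lemma 8(ii), presupposes fresh noise in each round and a memory covering the policy length. Their value of $\kappa$ is admissible once the printed $\sigma_{\min}(C)$ is read as $\lambda_{\min}(CC^\top)$, as scaling in $C$ requires. They leave the rounds before $H'$ unspecified, and there we play the initial policy. ◁

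## 3. Our Analysis

Section 3.1 passes from control to the update rounds, Section 3.2 analyzes those rounds, and Section 3.3 deduces (1.2).

Put $\Delta_t=\bar w_{t+1}-\bar w_t$. Let $\mathbb E_t$ condition on all disturbances, all bits, and all directions drawn before the one in use in round $t$. Under $\mathbb E_t$, the quantities $\bar w_t,V_t,\sigma_t,\lambda_t$ are fixed and $s_t$ is uniform. All expectations below are finite: by induction on $t$, the centers stay in a deterministic compact subset of $\operatorname{int}\mathcal M$.

### 3.1. Reduction to the Update Rounds

The decision to update in round $t$ is independent of the center used $H-1$ rounds earlier, and if an update occurs, that center is still in use. This observation of Cassel and Koren (2020) gives the following reduction, proved in Appendix B.

**Lemma 1.** *There is a deterministic $\Gamma\lesssim1$ such that, for every $w\in\mathcal M$ that depends only on the disturbances,*

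$$\pi\,\mathbb E\sum_{t=1}^T\big(c_t(\mathbf z_t)-f_t(w)\big)\le\mathbb E\sum_{t\in\mathcal S}\Big(f_t(\bar w_t)-f_t(w)+\Gamma\|\Delta_t\|+\Gamma\lambda_t\Big)+\widetilde O(1).$$

### 3.2. One Potential for Regret and Switching Cost

The next inequality replaces the stability analysis. Since $\ell_t(\bar w_t)=0$, its left side is the regret on the losses $\ell_t$ plus the switching cost.

**Theorem 1 (Key Inequality).** *On every run, for all $w\in\operatorname{int}\mathcal M$ and $\Gamma\ge0$,*

$$\sum_{t\in\mathcal S}\big(-\ell_t(w)+\Gamma\|\Delta_t\|\big)\le3\lambda_0+\frac{\psi(w)}{\eta_{T+1}}+\sum_{t\in\mathcal S}\Big(8d^2\eta_t+\frac{\Gamma^2}{\mu_t}\Big).$$

*Proof.* We may assume $\mathcal S\neq\emptyset$. For $t\in\mathcal S$, consider the Bregman divergence

$$D_t=F_t(\bar w_{t+1})-F_t(\bar w_t)-\langle\nabla F_t(\bar w_t),\Delta_t\rangle.$$

The function $F_t$ is $\mu_t$-strongly convex, so

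$$\tfrac12D_t\ge\tfrac14\mu_t\|\Delta_t\|^2\ge\Gamma\|\Delta_t\|-\Gamma^2/\mu_t. \tag{3.1}$$

The function $\eta_tF_t$ is $\psi$ plus a convex quadratic, so it is self-concordant. Its Hessian at $\bar w_t$ is $V_t$. Apply Fact 2 with $\theta=4d\eta_t\le1/2$, and use $\|g_t\|_{V_t^{-1}}\le2d$:

$$\tfrac12D_t\ge2d\|\Delta_t\|_{V_t}-8d^2\eta_t\ge-\langle g_t,\Delta_t\rangle-8d^2\eta_t. \tag{3.2}$$

Because $\psi\ge0$ and $\eta_{t+1}\le\eta_t$, we have $F_{t+1}(\bar w_{t+1})\ge F_t(\bar w_{t+1})+\langle g_t,\Delta_t\rangle$. Adding (3.1) and (3.2) therefore gives

$$F_{t+1}(\bar w_{t+1})-F_t(\bar w_t)\ge\langle\nabla F_t(\bar w_t),\Delta_t\rangle+\Gamma\|\Delta_t\|-8d^2\eta_t-\Gamma^2/\mu_t.$$

At the first update the inner product is $\lambda_0\langle\bar w_1,\Delta_t\rangle\ge-2\lambda_0$. At later updates it vanishes, since $\bar w_t$ minimizes $F_t$. Nothing changes outside $\mathcal S$, so the left sides telescope. To finish, use $F_1(\bar w_1)\ge0$ and

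$$F_{T+1}(\bar w_{T+1})\le F_{T+1}(w)\le\frac{\lambda_0}2+\frac{\psi(w)}{\eta_{T+1}}+\sum_{t\in\mathcal S}\ell_t(w).\qquad\square$$

We next compare $\ell_t$ with $f_t$. The algorithm assumes curvature $\sigma_t$ in every direction, whereas the realized cost is guaranteed to be curved only through $Y_t$. Record the difference as

$$\varepsilon_t(w)=\frac{\sigma_t}2\|\bar w_t-w\|^2-\alpha_t\|Y_t(\bar w_t-w)\|^2.$$

**Lemma 2.** *For $t\in\mathcal S$ and every $w\in\mathcal M$ that depends only on the disturbances,*

$$f_t(\bar w_t)-f_t(w)\le-\mathbb E_t\ell_t(w)+\varepsilon_t(w)+\widetilde O(\lambda_t).$$

The proof, in Appendix C, uses a variant of the with-history loss of Sun et al. (2023). We freeze the history at the previous update, rather than $H$ rounds back, so that the loss does not depend on the current direction $s_t$.

### 3.3. Back to Bandit LQR Control

It remains to bound the sums of the $\varepsilon_t$ and of the $\lambda_t$. Both bounds are proved in Appendix D. For $\Lambda\ge0$ let

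$$\mathcal B(\Lambda)=\Lambda+\sum_{t=1}^{T-1}(\alpha_{1:t}+\lambda_0+\Lambda)^{-p}.$$

**Lemma 3.** $\ \mathbb E\sup_{w\in\mathcal M}\sum_{t\in\mathcal S}\varepsilon_t(w)\lesssim\sqrt T$.

**Lemma 4.** *Uniformly in $\Lambda\ge0$, $\ \mathbb E\lambda_{1:T}\lesssim1+\mathcal B(\Lambda)$.*

**Theorem 2** (Theorem 3 of YWZ). *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}_T]\lesssim\inf_{\Lambda\ge0}\mathcal B(\Lambda)$. In particular, (1.2) holds with $p=1/3$ in the Lipschitz case and $p=1/2$ in the smooth case.*

*Proof.* Let $w^\star$ minimize $\sum_tf_t$ over $\mathcal M$, and put $w=(1-1/T)w^\star+\bar w_1/T$. This point depends only on the disturbances. Since each $f_t$ is convex with values in $[0,1]$, we have $\sum_tf_t(w)\le\sum_tf_t(w^\star)+1$. Fact 3 gives $\psi(w)\le\nu\log T$.

Lemmas 1 and 2 give

$$\pi\,\mathbb E[\mathrm{Reg}_T]\le\mathbb E\sum_{t\in\mathcal S}\big(-\ell_t(w)+\Gamma\|\Delta_t\|\big)+\mathbb E\sum_{t\in\mathcal S}\varepsilon_t(w)+\widetilde O(1+\mathbb E\lambda_{1:T}).$$

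By Theorem 1 and (2.4), the first term is at most $\widetilde O(T^p+\mathbb E\lambda_{1:T})$. Since $p\le1/2$ and $1/\pi\lesssim1$, Lemmas 3 and 4 yield

$$\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt T+\mathcal B(\Lambda).$$

The term $\sqrt T$ is redundant, because $\mathcal B(\Lambda)\gtrsim T^{1-p}\ge\sqrt T$. This is clear if $\Lambda\ge T$, and otherwise every summand of $\mathcal B(\Lambda)$ is $\gtrsim T^{-p}$.

Finally, given nonnegative $\lambda_1^\star,\dots,\lambda_T^\star$, take $\Lambda=\lambda^\star_{1:T-1}$. Then $\lambda_0+\Lambda\ge\lambda^\star_{0:t}$ for $t<T$, so $\mathcal B(\Lambda)$ is at most the expression in braces in (1.2). $\square$

**Remark 2.** The proof covers two points that YWZ do not spell out. First, the best policy in hindsight depends on the stochastic disturbances, whereas their proof treats it as fixed. The supremum in Lemma 3 handles this. Second, the algorithm accumulates curvature only on $\mathcal S$, whereas (1.2) involves all rounds. Lemma 4 handles this. ◁

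## 4. Conclusion and Future Directions

The heterogeneous-curvature bound for bandit control follows from one potential inequality and four elementary estimates. The potential absorbs both the changing barrier weight and the switching cost, so the individual steps never have to be bounded.

Like the statement of YWZ, ours suppresses the dependence on the dimension and the system parameters, and we have not optimized it. The stochastic part of the disturbances enters only through Lemma 3. A natural next step is to remove it by accumulating the matrices $\alpha_tY_t^\top Y_t$ in place of scalars, in the spirit of Suggala et al. (2024) and Sun and Lu (2024).

## A. Self-concordant Barriers and Smoothing

A convex $C^3$ function $\Phi$ on $\operatorname{int}\mathcal M$ is *self-concordant* if it tends to infinity at the boundary and $|\nabla^3\Phi(w)[v,v,v]|\le2\|v\|^3_{\nabla^2\Phi(w)}$ for all $w,v$. Adding a convex quadratic preserves these properties. It is a *$\nu$-self-concordant barrier* if also $\langle\nabla\Phi(w),v\rangle^2\le\nu\|v\|^2_{\nabla^2\Phi(w)}$. In Facts 1–3, $\Phi$ is self-concordant and $w\in\operatorname{int}\mathcal M$.

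**Fact 1** (Nesterov, 2004, Theorem 4.1.5). If $\|v\|_{\nabla^2\Phi(w)}\le1$, then $w+v\in\mathcal M$.

**Fact 2** (Nesterov, 2004, Theorem 4.1.7). If $w+v\in\operatorname{int}\mathcal M$, $r=\|v\|_{\nabla^2\Phi(w)}$ and $0\le\theta\le1/2$, then

$$\Phi(w+v)-\Phi(w)-\langle\nabla\Phi(w),v\rangle\ge r-\log(1+r)\ge\theta r-\theta^2.$$

The first inequality is the cited one, and it does not require $r$ to be small. The second holds because $\max_{r\ge0}\{\theta r-r+\log(1+r)\}=-\theta-\log(1-\theta)\le\theta^2$.

**Fact 3** (Nesterov and Nemirovskii, 1994, Proposition 2.3.2). If $\Phi$ is a $\nu$-self-concordant barrier, $w'\in\mathcal M$ and $0<\delta\le1$, then $\Phi((1-\delta)w'+\delta w)\le\Phi(w)+\nu\log(1/\delta)$.

**Fact 4** (Flaxman et al., 2005, after a linear change of variables). Let $h:\mathbb R^d\to\mathbb R$ be convex and $V\succ0$. Let $b$ and $s$ be uniform on the unit ball and unit sphere. Then $\hat h(w)=\mathbb E\,h(w+V^{-1/2}b)$ is differentiable, and

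$$\nabla\hat h(w)=d\,\mathbb E\big[h(w+V^{-1/2}s)V^{1/2}s\big].$$

**The lifted algorithm is Algorithm 1.** YWZ use a barrier $\Psi$, with parameter $\nu$, on the cone over $\mathcal M\times\{1\}$. By the definition above, $\psi=\Psi(\cdot,1)-\min\Psi(\cdot,1)$ is a $\nu$-self-concordant barrier for $\mathcal M$. They put $\boldsymbol V=\nabla^2\Psi(\bar w_t,1)+\eta_t\mu_tI$ and draw a uniform unit vector $\boldsymbol s$ orthogonal to $\boldsymbol V^{-1/2}e_{d+1}$.

Let $Jv=(v,0)$, so that $J^\top\boldsymbol VJ=V_t$. Then $U=\boldsymbol V^{1/2}JV_t^{-1/2}$ is an isometry from $\mathbb R^d$ onto that orthogonal complement. Thus $\boldsymbol s=Us_t$ with $s_t$ uniform, and

$$\boldsymbol V^{-1/2}\boldsymbol s=(V_t^{-1/2}s_t,0),\qquad J^\top\boldsymbol V^{1/2}\boldsymbol s=V_t^{1/2}s_t.$$

So the policies played agree, and so do the first $d$ coordinates of the gradient estimates. On $\mathcal M\times\{1\}$, their objective differs from $F_t$ by a constant.

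## B. Omitted Proof of Section 3.1

*Proof of Lemma 1.* Fix $t\ge H'$ and put $\tau=t-H+1$. By (2.2) and (2.3),

$$\mathbf z_t=\mathbf z_t(\bar w_\tau)+\zeta+r,\qquad\zeta=\sum_{i=0}^{H-1}P_{t,i}(w_{t-i}-\bar w_{t-i}),\qquad\|r\|\lesssim\sum_{j=\tau}^{t-1}\|\Delta_j\|+\frac1T.$$

For $j\ge\tau$ we have $\mathbb E_\tau[w_j-\bar w_j]=\mathbb E_\tau\mathbb E_j[V_j^{-1/2}s_j]=0$, so $\mathbb E_\tau\zeta=0$. Also $\|\zeta\|^q\lesssim\mu_\tau^{-p}$ by (2.4), because $\mu_j$ is nondecreasing. Remove $r$ by Lipschitz continuity and $\zeta$ by (2.1). For a deterministic $K\lesssim1$, this gives

$$\mathbb E[c_t(\mathbf z_t)-f_t(w)]\le\mathbb E\big[f_t(\bar w_\tau)-f_t(w)+K\mu_\tau^{-p}\big]+K\,\mathbb E\sum_{j=\tau}^{t-1}\|\Delta_j\|+\frac KT. \tag{B.1}$$

The first bracket on the right is independent of $b_\tau,\dots,b_t$, and hence of $\chi_t$. When $\chi_t=1$, there is no update in rounds $\tau,\dots,t-1$, so $(\bar w_\tau,\mu_\tau)=(\bar w_t,\mu_t)$. Therefore

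$$\pi\,\mathbb E\big[f_t(\bar w_\tau)-f_t(w)+K\mu_\tau^{-p}\big]=\mathbb E\big[\chi_t\big(f_t(\bar w_t)-f_t(w)+K\mu_t^{-p}\big)\big].$$

Multiply (B.1) by $\pi$, sum over $t\ge H'$, and use $\chi_t\mu_t^{-p}\lesssim\lambda_t$. Each $\Delta_j$ is counted at most $H$ times and vanishes unless $j\in\mathcal S$. The rounds before $H'$ contribute at most $H'$. $\square$

## C. Omitted Proof of Section 3.2

*Proof of Lemma 2.* Since $t\in\mathcal S$, the current direction has been in use for the last $n\ge H$ rounds, including round $t$. Let $h(v)$ be $c_t$ evaluated at (2.2) with these $n$ policies replaced by $v$ and the earlier ones unchanged. Then:

- $h$ is fixed under $\mathbb E_t$, and $h(w_t)=c_t(\mathbf z_t)$;
- $|h-f_t|\lesssim1/T$ on $\mathcal M$, by (2.3);
- $h(v)-\alpha_t\|Y_tv\|^2$ is convex, by Assumption 3.

Let $\hat h$ be the smoothing in Fact 4 with $V=V_t$. Smoothing preserves convexity and changes a quadratic only by a constant. Hence $\hat h(v)-\alpha_t\|Y_tv\|^2$ is convex, and $\mathbb E_tg_t=\nabla\hat h(\bar w_t)+\lambda_t\bar w_t$. It follows that

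$$\begin{aligned}-\mathbb E_t\ell_t(w)&=\langle\nabla\hat h(\bar w_t),\bar w_t-w\rangle-\frac{\sigma_t}2\|\bar w_t-w\|^2+\frac{\lambda_t}2\big(\|\bar w_t\|^2-\|w\|^2\big)\\&\ge\hat h(\bar w_t)-\hat h(w)-\varepsilon_t(w)-\frac{\lambda_t}2.\end{aligned}$$

On $\mathcal M$, Jensen's inequality and (2.1) give $0\le\hat h-h\lesssim\|V_t^{-1/2}\|^q$. By (2.4), $|\hat h-f_t|\lesssim\lambda_t$ there, which proves the claim. $\square$

## D. Omitted Proofs of Section 3.3

The first half of the next proof is a version of the noise-induced strong convexity of Agarwal et al. (2019b) and Simchowitz et al. (2020).

*Proof of Lemma 3.* Let $\mathcal G_j$ be generated by all bits, all directions, the $\mathbf e_i$ with $i\le j$, and the $\boldsymbol\xi_i$ with $i<j$. Fix $t\ge H'$ and $v=(M^{[0]},\dots,M^{[m-1]})$. Define $N_{-1}=0$ and $N_j=N_{j-1}A+M^{[j]}C$. Up to a $\mathcal G_{t-m}$-measurable term,

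$$Y_tv=\sum_{j=0}^{m-1}\big(M^{[j]}\mathbf e_{t-j}+N_j\boldsymbol\xi_{t-1-j}\big).$$

The recursion gives

$$\lambda_{\min}(CC^\top)\|v\|^2\le\sum_j\|M^{[j]}C\|_{\rm F}^2\le2(1+\|A\|^2)\sum_j\|N_j\|_{\rm F}^2.$$

By independence, therefore,

$$\mathbb E\big[\|Y_tv\|^2\mid\mathcal G_{t-m}\big]\ge\mathrm{Var}_{\mathbf e}\|v\|^2+\mathrm{Var}_{\boldsymbol\xi}\sum_j\|N_j\|_{\rm F}^2\ge\frac\kappa2\|v\|^2.$$

With $Z_t=\mathbb E[Y_t^\top Y_t\mid\mathcal G_{t-m}]-Y_t^\top Y_t$, this shows that for all $w$,

$$\chi_t\varepsilon_t(w)\le\chi_t\alpha_t(\bar w_t-w)^\top Z_t(\bar w_t-w).$$

The right side is a polynomial in $w$ with $O(d^2)$ coefficients. Since $H\ge m$, both $\chi_t$ and $\chi_t\bar w_t=\chi_t\bar w_{t-H+1}$ are $\mathcal G_{t-m}$-measurable. Thus each coefficient is $\mathcal G_t$-measurable, is $\widetilde O(1)$, and has mean zero given $\mathcal G_{t-m}$. Its values at times at least $m$ apart are uncorrelated, so its sum over $t$ has second moment $\widetilde O(mT)$ and expected absolute value $\widetilde O(\sqrt T)$. Every monomial is at most $1$ in absolute value on $\mathcal M$, and adding over the coefficients proves the lemma. $\square$

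The first step of the last proof is a direct form of the balancing argument of Bartlett et al. (2007).

*Proof of Lemma 4.* The terms $\lambda_t$ with $\lambda_{1:t}\le\Lambda$ sum to at most $\Lambda$. Every other term is at most $aX_t^{-p}$, where $X_t=\lambda_0+\Lambda+\sigma_{1:t}\ge1$. Hence

$$\lambda_{1:T}\le\Lambda+a\sum_{t=1}^TX_t^{-p}. \tag{D.1}$$

Since $\sigma_j=\kappa\alpha_j\chi_j$ and $\alpha_{1:H'-1}\lesssim1$, the mean $\bar X_t=\mathbb EX_t$ satisfies $\bar X_t\gtrsim\lambda_0+\Lambda+\alpha_{1:t}$. Two distinct indicators $\chi_i,\chi_j$ are independent if $|i-j|\ge H$, and cannot both equal $1$ otherwise. Their covariance is thus nonpositive, so

$$\operatorname{Var}X_t\le\sum_{j\le t}\mathbb E\sigma_j^2\le\kappa L_c\bar X_t.$$

Take expectations in the identity

$$\frac1{X_t}=\frac1{\bar X_t}-\frac{X_t-\bar X_t}{\bar X_t^2}+\frac{(X_t-\bar X_t)^2}{\bar X_t^2X_t}.$$

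Since $X_t\ge1$, we get $\mathbb E[1/X_t]\le(1+\kappa L_c)/\bar X_t$. Jensen's inequality then gives $\mathbb EX_t^{-p}\lesssim(\lambda_0+\Lambda+\alpha_{1:t})^{-p}$. Insert this in (D.1), and bound the term $t=T$ by $a\lambda_0^{-p}\le1$. $\square$
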